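# When Do Low-Rank Hessians Give Low-Rank Functions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank gradient descent assumes that all gradients of a function on $\mathbb R^p$ lie close to one subspace of small dimension. The usual evidence for this assumption is different: at each point the Hessian has few large eigenvalues, but their eigenvectors may change from point to point. We study when the second property implies the first, with no bound on third derivatives and no dependence on $p$.

Suppose that the $i$-th singular value of the Hessian is at most $s_i$ everywhere. We prove that a convex function is then approximately of rank $O(n)$ on every ball of radius $R$, with additive error $O\big(R/\sum_{i\le n}(i^2s_i)^{-1}\big)$. This is sharp up to constants for every sequence $(s_i)$. Hence the implication holds for convex functions exactly when $\sum_i (i^2s_i)^{-1}$ diverges. For non-convex functions it holds whenever $s_i=o(1/i)$, although the rank can be exponentially larger. As a consequence, when $s_i\propto i^{-\alpha}$, global minimization over a ball to fixed accuracy takes $O(p)$ directional derivatives if $\alpha>1$, and $\exp(\Omega(p^{1-\alpha}))$ if $\alpha<1$.

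## 1 Introduction

A full gradient of $f:\mathbb R^p\to\mathbb R$ costs $p$ directional derivatives. Cosson, Jadbabaie, Makur, Reisizadeh and Shah [1] showed how to avoid most of this cost when $f$ is *approximately low-rank*, meaning that one subspace $H$ of small dimension satisfies
$$\|\nabla f(\theta)-\Pi_H\nabla f(\theta)\|\le\eta\|\nabla f(\theta)\|+\epsilon \tag{1}$$
throughout the region of interest. Their Low-Rank Gradient Descent (LRGD) method estimates $H$ from a few sampled gradients and afterwards differentiates only along $H$.

The first motivation given in [1] for this model is the rapid decay of Hessian spectra in learning problems [2, 3]. The link between the two is made by a Taylor expansion [1, Appendix F]. On a ball of radius $R$, it gives rank $r$ with error $\sigma_rR+MR^2$, where $\sigma_r$ is the $r$-th singular value of the Hessian at the center and $M$ bounds the third derivatives. This is informative only while the Hessian has had no room to change, which leaves the following question.

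> *If the Hessian is close to low rank at every point, with eigenvectors free to rotate, must the gradients lie close to a single subspace whose dimension does not depend on $p$?*

Suppose that the $i$-th singular value of $\nabla^2f(\theta)$ is at most $s_i$ for all $\theta$. For a quadratic function the answer is yes as soon as $s_i\to0$. In general the transition occurs near $s_i=1/i$, and for convex functions it is governed by the sums
$$S_n=\sum_{i=1}^n\frac1{i^2s_i}. \tag{2}$$

**Motivation 1: Outliers and bulk.** A common model of a Hessian spectrum has $r$ large outliers and a bulk below some level $\lambda$. We show that every convex function of this kind satisfies (1) on a ball of radius $R$, with $\dim H=O(r)$ and $\epsilon=O(r\lambda R/\eta)$. Neither the size of the outliers nor the speed at which their eigenvectors turn enters the bound. The factor $r$, which is absent for quadratics, is necessary, and so are both terms on the right of (1).

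**Motivation 2: One subspace for many problems.** A subspace that is valid on a whole ball can be reused for any initialization, constraint set or known regularizer. It also reduces global optimization to a problem whose dimension does not depend on $p$.

**Main contributions.** Table 1 illustrates the following results.

1) For convex functions and every sequence $(s_i)$, we determine the best additive error in (1) at fixed $\eta$, up to constant factors in the error and the rank (Theorems 3.1 and 3.2).

2) We show that a small change to the sampling step of LRGD finds a subspace with a comparable guarantee (Theorem 3.3).

3) For non-convex functions we bound the approximate rank independently of $p$. We prove a matching lower bound on its logarithm for Hessians of bounded rank and for summable power laws (Theorems 3.4 and 3.5).

4) We locate the decay exponent at which the oracle complexity of global minimization changes from linear to superpolynomial in $p$ (Theorem 3.6).

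| Hessian spectrum at every point | quadratic | convex | non-convex |
|---|---|---|---|
| rank at most $r$ ($r\ge2$), norm at most $L$ | $\Theta(r)$ | $\Theta(r)$ | $Q^{\Theta(r)}$ |
| $s_i=Li^{-\alpha}$, $\alpha>1$ | $\Theta(Q^{1/\alpha})$ | $\Theta(Q^{1/(\alpha-1)})$ | $\exp\Theta(Q^{2/\alpha})$ |
| $s_i=L/i$ | $\Theta(Q)$ | $\exp\Theta(Q)$ | at least $\exp\Omega(Q^2)$ |
| $s_i=Li^{-\alpha}$, $0<\alpha<1$ | $\Theta(Q^{1/\alpha})$ | $\Theta(p)$ | $\Theta(p)$ |

*Table 1: Worst-case dimension of $H$ in (1) on a ball of radius $R$. Here $\eta\in(0,1/2]$ is fixed, $Q=LR/\epsilon$ is large, and $p$ is large in terms of the other parameters. The quadratic column is elementary.*

**Related work.** The exact form of our question is classical. The cylinder theorems of Hartman and Nirenberg [8] and Sacksteder [9] imply that a convex function on $\mathbb R^p$ whose Hessians have rank at most $r$ is a function of $r$ linear forms plus a linear term. Theorem 3.1 is a stable version of this fact with dimension-free constants. We know of no earlier one. Active subspace methods [10, 11] start from a bound on the gradient covariance and give approximation in mean square. Our hypothesis singles out no subspace, and our conclusions are uniform.

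Pointwise bounds on Hessian spectra have been used to obtain faster convergence rates [4, 5, 6], but those results do not produce a common subspace. Peng, Tang and Jia [7] analyze a variant of LRGD when one fixed matrix dominates the Hessians. Akiyama's "Twisted Valley" [6] shows that such a matrix may need trace of order $p$ even when every Hessian has rank at most four. Our non-convex example uses the same device of giving each region its own direction.

The proofs borrow several standard ideas. These are bases of maximal volume from the theory of widths [12], iterated rounding in the style of Beck and Fiala [13], determinant bounds for greedy algorithms [14], and doubling of variables [15]. The counting argument in the non-convex case is analogous to Simon's bound on the number of relevant variables of a Boolean function of low sensitivity [16].

**Outline.** Section 2 gives the definitions and two examples. Section 3 presents the algorithm and the theorems. The proofs are in Appendices A–C.

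## 2 Formal setup and low-rank structure

**Notation.** We write $B_R$ for the closed Euclidean ball of radius $R$ about the origin, $\Pi_H$ for the orthogonal projection onto $H$, and $e_i$ for the standard basis vectors. The $i$-th largest singular value of a matrix $A$ is $\sigma_i(A)$. The vector $Z$ is standard Gaussian, and $c,C$ denote positive absolute constants.

### 2.1 Preliminaries

**Definition 2.1 (Hessian profile).** Let $L=s_1\ge s_2\ge\dots\ge0$, with $L>0$. A function $f\in C^2(\mathbb R^p)$ *has profile* $s$ if $\sigma_i(\nabla^2f(\theta))\le s_i$ for all $\theta\in\mathbb R^p$ and all $i\le p$.

A profile is preserved by translation, by adding a linear function, and by restriction to a subspace. In (2) we use the conventions $1/0=\infty$ and $1/\infty=0$.

**Computation model.** As in [1], one oracle call returns one directional derivative $\langle\nabla f(\theta),u\rangle$ at any $\theta\in\mathbb R^p$. Other computation is not counted.

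### 2.2 Approximately low-rank functions

We use the definition of [1], restricted to a ball.

**Definition 2.2 (Approximate rank).** A function $f$ is *$(\eta,\epsilon)$-approximately rank-$k$ on $B_R$* if some subspace $H$ of dimension at most $k$ satisfies (1) for all $\theta\in B_R$.

Two examples explain the form of our statements. Both use the fact that $\sum_{i\le N}\|\Pi_He_i\|^2\le\dim H$, so that
$$\dim H\le N/4\quad\Longrightarrow\quad \operatorname{dist}(e_i,H)\ge\sqrt3/2\ \text{ for some } i\le N. \tag{3}$$

*The profile must be assumed outside the ball too.* The convex function $\sum_i(\theta_i-3R/4)_+^3$ has Hessians of rank at most one on $B_R$. Yet its gradient at $Re_i$ is $(3R^2/16)e_i$ for every $i$.

*Both terms in (1) are needed.* The function $\lambda\|\theta\|^2/2$ requires the additive term. For the multiplicative term, take $N\ge e^{cr}$ unit vectors $v_i\in\mathbb R^r$ with pairwise inner products at most $1/2$, and define the convex function
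$$f(u,x)=\frac{G^2}{\lambda}\log\sum_{i=1}^N\exp\Big(\frac\lambda G\big(x_i+M\langle v_i,u\rangle\big)\Big),\qquad (u,x)\in\mathbb R^r\times\mathbb R^N .$$
The $x$-block of its Hessian is at most $\lambda I$, so $\sigma_{r+1}(\nabla^2f)\le\lambda$ everywhere. As $M\to\infty$ we have $\nabla_xf(Rv_i,0)\to Ge_i$, and $G$ is arbitrary. Thus, when $\eta=0$ and $\dim H\le N/4$, the error $\epsilon$ cannot be bounded in terms of $r$, $\lambda$ and $R$.

## 3 Algorithms and theoretical guarantees

### 3.1 Subspace sampling

The plain version of the following procedure is the first step of LRGD with Gaussian sample points. The deflated version samples orthogonally to the directions already found, which prevents steep directions from masking the others.

> **Algorithm 1: Subspace sampling**
>
> **Require:** number of samples $k$, scale $\tau>0$
>
> 1. Set $H=\operatorname{span}(\nabla f(0))$.
> 2. Repeat $k$ times, each time with a fresh Gaussian vector $Z$:
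>    - set $\theta=\tau Z$ (*plain*) or $\theta=\tau\,\Pi_{H^\perp}Z$ (*deflated*);
>    - replace $H$ by $H+\operatorname{span}(\nabla f(\theta))$.
> 3. Return $H$.

Either version makes $p(k+1)$ oracle calls.

### 3.2 Approximate rank in the convex setting

**Theorem 3.1 (Approximate rank in the convex case).** *Let $f$ be convex with profile $s$. For all $n\ge1$, $R>0$ and $\eta\in(0,1)$, the function $f$ is $(\eta,\epsilon)$-approximately rank-$128n$ on $B_R$, with*
$$\epsilon=\frac{3072\,R}{\eta\,S_n}.$$

**Theorem 3.2 (Matching lower bound).** *Let $s$ be any profile, and let $k\ge1$, $p\ge4k$ and $R>0$. There is a convex function on $\mathbb R^p$ with profile $s$ that can be $(\eta,\epsilon)$-approximately rank-$k$ on $B_R$ with $\eta\le1/2$ only if*
$$\epsilon\ge\frac{R}{8\,S_{16k}}.$$

The proofs are in Appendices A.1 and A.2. Together the theorems give an exact criterion.

- If $\sum_i(i^2s_i)^{-1}=\infty$, then for all $\eta,\epsilon,R>0$ the approximate rank is bounded independently of $p$.
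- If the series converges, then for small fixed $\epsilon$ even rank $p/4$ is not enough in the worst case.

For example, $s_i\asymp(\log i)/i$ falls in the first case and $s_i\asymp(\log i)^2/i$ in the second.

For $r$ outliers and a bulk below $\lambda$, we have $S_{2r}\ge1/(4r\lambda)$, which gives the bound stated in Motivation 1. The same profile has $S_\infty\le2/L+1/(r\lambda)$. So when $L\ge r\lambda$, raising the rank from $O(r)$ all the way to $p/4$ improves the worst-case error by only a constant factor.

Theorem 3.1 asserts only that a subspace exists. The next result finds one.

**Theorem 3.3 (Finding the subspace in the convex case).** *Let $f$ be convex with profile $s$, let $S_n<\infty$, and put $d_n=\sum_{i\le p}\min\{1,s_iS_n\}$. Run the deflated Algorithm 1 with $\tau=10R/\eta$ and $k=\lceil Cn\log(2+LS_n)\rceil$. With probability at least $0.9$, for all $\theta\in B_R$,*
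$$\|\nabla f(\theta)-\Pi_H\nabla f(\theta)\|\le\eta\,\|\nabla f(\theta)-\nabla f(0)\|+\frac{C\,d_nR}{\eta\,S_n}.$$

See Appendix A.3 for the proof. When the ball is centered at a minimizer, the conclusion is (1). In general its first term is at most $\eta LR$.

The cost of finding the subspace is the factor $d_n$ in the error and a logarithm in the rank. If $s_i=Li^{-\alpha}$ with $\alpha>1$, then $d_n=O(n^{1-1/\alpha})$. At fixed $\eta$, additive error $\epsilon$ is then reached with $\widetilde O\big((LR/\epsilon)^{\alpha/(\alpha-1)^2}\big)$ gradients.

### 3.3 Approximate rank in the non-convex setting

Given $R,\epsilon>0$, define
$$D_m=1+\sum_{i=1}^m\log\Big(1+\frac{500\,Ls_iR^2}{\epsilon^2}\Big).$$

**Theorem 3.4 (Approximate rank in the non-convex case).** *Let $f$ have profile $s$.*

1) *Run the plain Algorithm 1 with $\tau=R/\sqrt{D_p}$ and $k\ge e^{3D_p}$. With probability at least $0.9$, every $\nabla f(\theta)$ with $\theta\in B_R$ is within distance $\epsilon$ of a sampled gradient. In particular, the output satisfies (1) on $B_R$ with $\eta=0$.*

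2) *If an integer $N$ satisfies $N>e^{3D_{2N}/2}$, then $f$ is $(0,\epsilon)$-approximately rank-$N$ on $B_R$.*

The proof is in Appendix B.2. If $\sum_is_i<\infty$, then $D_p$ is bounded uniformly in $p$. If we only have $s_i=o(1/i)$, then $D_m=o(\log m)$, so part 2 still gives a rank independent of $p$. The exponential dependence cannot be avoided.

**Theorem 3.5 (Lower bound in the non-convex case).** *Let $s$ be a profile, let $n\ge1$ with $s_{n+1}>0$, and let $R,\epsilon>0$. For all large $p$, there is a function on $\mathbb R^p$ with profile $s$ that can be $(\eta,\epsilon)$-approximately rank-$k$ on $B_R$ with $\eta\le1/2$ only if*
$$k\ge\frac14\Big(\frac{R\sqrt{s_2s_{n+1}}}{222\,\epsilon}\Big)^n.$$

The construction is in Appendix B.3. To obtain Table 1, take $n=r-1$ for Hessians of rank $r$. For power laws, take $n$ to be a small multiple of $Q^{2/\alpha}$. The matching upper bound follows from $\sum_i\log(1+Ai^{-\alpha})=O(A^{1/\alpha})$ for $\alpha>1$.

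### 3.4 Oracle complexity of global minimization

Given a nonempty closed set $\Theta\subseteq B_R$ and an accuracy $\zeta>0$, consider the task of finding $\hat\theta\in\Theta$ with $f(\hat\theta)\le\min_\Theta f+\zeta$, with probability at least $2/3$. Neither $f$ nor $\Theta$ is assumed convex.

**Theorem 3.6 (Oracle complexity of global minimization).** *Consider the functions with profile $s_i=Li^{-\alpha}$.*

1) *If $\alpha>1$, then $Ap$ oracle calls suffice for every $\Theta$, where $A$ depends only on $\alpha$ and $LR^2/\zeta$.*

2) *If $0\le\alpha<1$, $\Theta=B_R$ and $\zeta<cLR^2$, then every randomized algorithm needs at least $\frac23\exp(p^{1-\alpha}/4)-1$ calls. This holds even if each call returns the value and the full gradient.*

The proof is in Appendix C. The constant $A$ is very large, and part 1 is a statement about the dependence on $p$ only.

**Conclusion.** Pointwise decay of the Hessian spectrum does force approximate low rank, with no control on the eigenvectors, provided that the decay is faster than $1/i$. For convex functions we have the exact criterion and the sharp error. Two questions remain open. We do not know whether the same series criterion holds without convexity, and in particular whether the decay $1/i$ suffices there. We also do not know how far the factor $d_n$ in Theorem 3.3 can be reduced.

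# Appendices

## A Proofs for the convex setting

Fix a base point $\theta_0$, and set
$$F(x)=f(\theta_0+x)-f(\theta_0)-\langle\nabla f(\theta_0),x\rangle .$$
Let $F^*(y)=\sup_x\{\langle y,x\rangle-F(x)\}$ be its conjugate, and for $t>0$ let $K_t=\{y:F^*(y)\le t\}$.

Since $0\le F(x)\le L\|x\|^2/2$, we have $F^*(0)=0$ and $F^*(y)\ge\|y\|^2/(2L)$. Hence $K_t$ is compact and convex, and $\|y\|^2\le2Lt$ on $K_t$. For $y=\nabla F(x)$ we have
$$F^*(y)=\langle y,x\rangle-F(x)\le\langle y,x\rangle. \tag{4}$$
By convexity of $F^*$, the vector $y/\max\{1,\|y\|\|x\|/t\}$ then lies in $K_t$. Consequently, if all of $K_t$ is within distance $w$ of a subspace $V$, then
$$\operatorname{dist}(\nabla F(x),V)\le w\max\Big\{1,\frac{\|\nabla F(x)\|\,\|x\|}{t}\Big\}\qquad\text{for all }x. \tag{5}$$

### A.1 Proof of Theorem 3.1

The main step is to bound the width of $K_t$. If $K_t$ is wide, it contains a large simplex. We move from the center of that simplex to faces of smaller and smaller dimension, and the profile forces $F^*$ to increase at each stage.

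**Lemma A.1 (Width of dual sublevel sets).** *For every $n\ge1$ there is a subspace $V$ with $\dim V<128n$ such that $\operatorname{dist}(y,V)^2\le768\,t/S_n$ for all $y\in K_t$.*

*Proof.* Let $J$ be the least power of $4$ with $J\ge n$, and let $N=32J<128n$. If $K_t$ spans a space of dimension less than $N$, take $V$ to be that span.

Otherwise, choose $y_1,\dots,y_N\in K_t$ spanning a parallelepiped of maximal $N$-dimensional volume. Let $w>0$ be the least distance from one of the $y_i$ to the span of the others, and let $V$ be that span. Replacing this $y_i$ by $y\in K_t$ multiplies the volume by $\operatorname{dist}(y,V)/w$. Thus all of $K_t$ is within distance $w$ of $V$, and it remains to bound $w$.

*Step 1: Curvature on every face.* Fix $\gamma>0$, and let $G$ be the conjugate of $F+\gamma\|\cdot\|^2/2$. Then $0\le G\le F^*$. Moreover, $G$ is $C^2$, and each of its Hessians has the form $(\nabla^2F(x)+\gamma I)^{-1}$. Put $Y=[y_1,\dots,y_N]$ and $\varphi(a)=G(Ya)$.

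Let $b\in\mathbb R^N$, and let $I$ be any set of $4j$ indices. We claim that some nonzero $a$ supported on $I$ satisfies $\sum_ia_i=0$ and
$$a^\top\nabla^2\varphi(b)\,a\ge2\kappa_j\|a\|^2,\qquad\text{where }\kappa_j=\frac{w^2}{4(s_j+\gamma)}. \tag{6}$$

Let $Y_I$ consist of the columns indexed by $I$. Each diagonal entry of $(Y_I^\top Y_I)^{-1}$ is the inverse squared distance from one column to the span of the others, so it is at most $1/w^2$. The trace is therefore at most $4j/w^2$, and at most $2j$ eigenvalues exceed $2/w^2$. It follows that $\|Ya\|^2\ge w^2\|a\|^2/2$ on a subspace of $\mathbb R^I$ of dimension at least $2j$.

Within that subspace, require that $\sum_ia_i=0$, and that $Ya$ be orthogonal to the top $j-1$ eigenvectors of the matrix $\nabla^2F(x)$ that determines $\nabla^2G(Yb)$. These are $j$ linear conditions, so a nonzero solution exists. It satisfies $a^\top\nabla^2\varphi(b)a\ge\|Ya\|^2/(s_j+\gamma)$, which proves (6).

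*Step 2: Rounding.* For $m\le N$, define
$$P_m=\Big\{a\in[0,1/m]^N:\sum_ia_i=1\Big\},\qquad M_m=\max_{P_m}\varphi .$$
Let $j\in\{1,4,\dots,J\}$ and $m=8j$. Let $b$ maximize $\varphi-\kappa_j\|\cdot\|^2/2$ over $P_m$.

Suppose that $4j$ coordinates of $b$ lay strictly between $0$ and $1/m$. Then (6) would give a direction that is feasible with both signs and has positive second derivative, contradicting maximality. So there are fewer than $4j=m/2$ such coordinates, and their sum is less than $1/2$. The coordinates equal to $1/m$ therefore sum to more than $1/2$, which gives $\|b\|^2\ge1/(2m)$.

On the other hand, every $a\in P_{4m}\subseteq P_m$ has $\|a\|^2\le1/(4m)$. Comparing $b$ with a maximizer of $\varphi$ on $P_{4m}$ yields
$$M_m\ge\varphi(b)\ge M_{4m}+\frac{\kappa_j}2\Big(\frac1{2m}-\frac1{4m}\Big)=M_{4m}+\frac{w^2}{256\,j\,(s_j+\gamma)}.$$

*Step 3: Summing.* We have $M_8\le t$ because $K_t$ is convex, and $M_N\ge0$. Summing the last inequality over $j$ and letting $\gamma\to0$ gives
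$$t\ge\frac{w^2}{256}\sum_{j\in\{1,4,\dots,J\}}\frac1{js_j}.$$
Finally, $\sum_{j/4<i\le j}(i^2s_i)^{-1}\le3/(js_j)$ for each such $j$. Hence the sum above is at least $S_n/3$, and $w^2\le768\,t/S_n$. ∎

To prove the theorem, let $\theta_0$ minimize $\|\nabla f\|$ on $B_R$. For $\theta\in B_R$ and $x=\theta-\theta_0$, we have $\|x\|\le2R$ and $\|\nabla F(x)\|\le2\|\nabla f(\theta)\|$.

Take $V$ from Lemma A.1, and put $H=V+\operatorname{span}(\nabla f(\theta_0))$ and $w=\sqrt{768t/S_n}$. By (5),
$$\operatorname{dist}(\nabla f(\theta),H)\le w+\frac{4Rw}t\,\|\nabla f(\theta)\| .$$
If $S_n=\infty$, then $w=0$ for any $t$. Otherwise choose $t=12288R^2/(\eta^2S_n)$. This gives $4Rw/t=\eta$ and $w=3072R/(\eta S_n)$. ∎

### A.2 Proof of Theorem 3.2

Both of our lower bounds on the rank use the following consequence of (3).

**Lemma A.2 (Orthogonal gradients).** *Suppose that $\delta e_1,\dots,\delta e_N$ are gradients of $f$ at points of $B_R$, where $\delta>0$. If (1) holds on $B_R$ with $\dim H\le N/4$ and $\eta\le1/2$, then $\epsilon\ge(\sqrt3-1)\delta/2>\delta/3$.*

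We may assume that $S_{16k}<\infty$. Let $N=4k$ and $g=R/(2S_{4N})$. We construct $f$ on $\mathbb R^N$, and let it ignore the other coordinates.

Define a continuous nonincreasing function $\omega$ on $(0,1]$ as follows. Set $\omega(1/i)=1/s_i$ for $i\le4N$, and interpolate linearly between these points. For $a<1/(4N)$, set $\omega(a)=1/(4Na\,s_{4N})$. Let $q$ satisfy $q''=\omega$. Then $q$ is strictly convex, extends continuously to $0$, and has $q'(0+)=-\infty$. Define the convex function
$$f(\theta)=\max_{a\ge0,\ \sum_ia_i=1}\Big\{g\langle a,\theta\rangle-g^2\sum_{i}q(a_i)\Big\}-\frac g{4N}\sum_{i}\theta_i .$$

The maximizer $a(\theta)$ is unique and has positive coordinates. It is characterized by the condition that $\theta_i-gq'(a_i)$ is the same for all $i$. By the implicit function theorem, $a(\theta)$ is $C^1$, so $f$ is $C^2$. Writing $v_i=1/\omega(a_i(\theta))$, we obtain
$$\nabla f(\theta)=g\Big(a(\theta)-\frac{\mathbf 1}{4N}\Big),\qquad\nabla^2f(\theta)=\operatorname{diag}(v)-\frac{vv^\top}{\sum_iv_i}\preceq\operatorname{diag}(v).$$
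The $i$-th largest coordinate of $a(\theta)$ is at most $1/i$. Hence the $i$-th largest entry of $v$ is at most $1/\omega(1/i)=s_i$, and $f$ has profile $s$.

The vector $a=\frac34e_i+\frac1{4N}\mathbf 1$ is the maximizer at $\theta=\rho e_i$, where
$$\rho=g\int_{1/(4N)}^{3/4+1/(4N)}\omega\ \le\ g\sum_{j=2}^{4N}\frac1{j(j-1)s_j}\ \le\ 2gS_{4N}=R.$$
Thus $\frac34ge_i$ is a gradient at a point of $B_R$ for every $i\le N$. Lemma A.2 gives $\epsilon>g/4=R/(8S_{16k})$. ∎

### A.3 Proof of Theorem 3.3

Take $\theta_0=0$, $\lambda=1536/S_n$ and $t=100\tau^2\lambda d_n$. Call a subspace *good* if all of $K_t$ is within distance $10t/\tau$ of it. A good subspace stays good when it is enlarged. Since $\nabla f(0)\in H$ and $\tau=10R/\eta$, inequality (5) shows that a good output $H$ satisfies the theorem.

*Step 1: A round that starts from a subspace that is not good is often productive.* Condition on such a subspace $H$, and let $x=\tau\Pi_{H^\perp}Z$ be the next sample. Some $y_0\in K_t$ has $\|\Pi_{H^\perp}y_0\|>10t/\tau$. Hence $\langle y_0,x\rangle\ge2t$ with probability at least $0.42$. On this event,
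$$\langle\nabla F(x),x\rangle\ge F(x)\ge\langle y_0,x\rangle-t\ge t.$$
Set $y=t\,\nabla F(x)/\langle\nabla F(x),x\rangle$. By (4), $y\in K_t$. Also $\langle y,x\rangle=t$, and $y$ belongs to the updated subspace.

To show that $y$ is far from $H$, consider the Moreau envelope on $H^\perp$,
$$\psi(v)=\min_{u\in H^\perp}\Big\{F(u)+\frac\lambda2\|u-v\|^2\Big\},\qquad v\in H^\perp .$$
It is nonnegative and $C^2$, with $\psi(0)=0$. Its Hessians have the form $\lambda A(A+\lambda I)^{-1}$, where $A$ is a Hessian of $F|_{H^\perp}$. Their traces are at most $\sum_{i\le p}\min\{\lambda,s_i\}\le\lambda d_n$. The heat equation then gives
$$\mathbb E\,\psi(2x)\le\tfrac12(2\tau)^2\lambda d_n=t/50.$$
So $\psi(2x)\le t/2$ with probability at least $0.96$. On the other hand, the inequality $F(u)\ge\langle y,u\rangle-t$ implies
$$\psi(2x)\ge2\langle y,x\rangle-t-\frac{\|\Pi_{H^\perp}y\|^2}{2\lambda}=t-\frac{\|\Pi_{H^\perp}y\|^2}{2\lambda}.$$
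Therefore, with probability at least $1/3$, the updated subspace contains a vector $y\in K_t$ with $\operatorname{dist}(y,H)^2\ge\lambda t$. Call such a round *productive*.

*Step 2: There are few productive rounds.* Let the columns of $Y$ be the vectors obtained in $m$ productive rounds. By Gram–Schmidt, $\det(Y^\top Y)\ge(\lambda t)^m$. Applying $1+\mu\ge2\sqrt\mu$ to the eigenvalues of $Y^\top Y/(\lambda t)$ gives
$$\det\Big(I+\frac{YY^\top}{\lambda t}\Big)\ge2^m.$$

Now take $V$ from Lemma A.1. The diagonal blocks of $YY^\top/(\lambda t)$ on $V$ and $V^\perp$ have traces at most $2mL/\lambda$ and $m/2$, respectively. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. With the AM–GM inequality, this yields
$$2^m\le\Big(1+\frac{2mL}{128n\lambda}\Big)^{128n}e^{m/2}.$$
Since $\log2>1/2$, we conclude that $m\le m_0:=Cn\log(2+LS_n)$.

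By Step 1, the expected number of rounds that start from a subspace that is not good is at most $3m_0$. By Markov's inequality, after $k\ge30m_0$ rounds the output is good with probability at least $0.9$. ∎

## B Proofs for the non-convex setting

We show that every gradient value taken on $B_R$ is nearly attained on a set whose Gaussian measure is bounded below. Well-separated values correspond to disjoint sets, so there can be only boundedly many of them.

### B.1 Gaussian measure of sublevel sets

**Lemma B.1 (Comparison with a quadratic).** *Let $U\in C^2(\mathbb R^p)$ be nonnegative. Suppose that the $i$-th largest eigenvalue of $\nabla^2U$ is everywhere at most $u_i$, where $u_i\ge0$ and $u_1>0$. Then for all $x,y\in\mathbb R^p$ and $t>0$,*
$$\mathbb E\,e^{-U(x+\sqrt tZ)}\ge\exp\Big(-U(y)-\frac{\|x-y\|^2}{2t}\Big)\prod_{i=1}^p(1+tu_i)^{-1/2}.$$

*Proof.* The function $T(1-e^{-U/T})$ has Hessian at most $e^{-U/T}\nabla^2U$, so it satisfies the same hypotheses. It tends to $U$ as $T\to\infty$. By dominated convergence, we may therefore assume that $0\le U\le T$. Evaluating $U$ at $x-\nabla U(x)/u_1$ shows that $\|\nabla U\|\le G:=\sqrt{2u_1T}$.

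Let $w(t,x)=-\log\mathbb E\,e^{-U(x+\sqrt tZ)}$. For $t>0$ this function is smooth and satisfies
$$\partial_tw=\tfrac12\operatorname{tr}\nabla^2w-\tfrac12\|\nabla w\|^2,\qquad0\le w\le T,\qquad\|\nabla w\|\le G.$$
Jensen's inequality also gives $w(t,x)\le U(x)+G\sqrt{tp}$. Put $\ell(t)=\frac12\sum_i\log(1+tu_i)$. Fix $t_0,\gamma>0$, and for $\beta>0$ define
$$\Phi(t,x,y)=w(t,x)-U(y)-\frac{\|x-y\|^2}{2t}-\ell(t)-\gamma t-\beta\|x\|^2 .$$
It suffices to prove that $\Phi\le0$ on $(0,t_0]\times\mathbb R^{2p}$ for all small $\beta$, since we can then let $\beta\to0$ and $\gamma\to0$.

Suppose that the supremum of $\Phi$ is positive. We have $\Phi\le G\sqrt{tp}+G^2t/2$, and $\Phi\to-\infty$ as $\|x\|+\|y\|\to\infty$, uniformly in $t$. The supremum is therefore attained at some $(t,x,y)$ with $t>0$. At this point,
$$\beta\|x\|^2\le T,\qquad\frac{x-y}t=\nabla w-2\beta x,\qquad\partial_t\Phi\ge0 .$$

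Let $\xi_1,\dots,\xi_p$ be orthonormal eigenvectors of $\nabla^2U(y)$, in decreasing order of eigenvalue, and let $a_i=1/(1+tu_i)$. The second derivative of $\Phi$ in the $(x,y)$-direction $(\xi_i,a_i\xi_i)$ is nonpositive. Hence
$$\xi_i^\top\nabla^2w\,\xi_i\le a_i^2u_i+\frac{(1-a_i)^2}t+2\beta=\frac{u_i}{1+tu_i}+2\beta .$$
Summing over $i$ gives $\frac12\operatorname{tr}\nabla^2w\le\ell'(t)+\beta p$. Therefore
$$0\le\partial_t\Phi\le\beta p-\tfrac12\|\nabla w\|^2+\tfrac12\|\nabla w-2\beta x\|^2-\gamma\le\beta p+2G\sqrt{\beta T}+2\beta T-\gamma .$$
The right side is negative for small $\beta$, which is a contradiction. ∎

**Lemma B.2 (Gradient values are nearly attained often).** *Let $f$ have profile $s$, and let $\tau=R/\sqrt{D_p}$. For every $\theta\in B_R$,*
$$\mathbb P\big(\|\nabla f(\tau Z)-\nabla f(\theta)\|\le\epsilon/3\big)\ge e^{-3D_p/2}.$$
*Consequently, any subset of $\nabla f(B_R)$ whose points are more than $2\epsilon/3$ apart has at most $e^{3D_p/2}$ elements.*

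*Proof.* Let $h=f-\langle\nabla f(\theta),\cdot\rangle$. We need a substitute for $\|\nabla h\|^2$ whose Hessian does not involve third derivatives. Define
$$\tilde h(y)=\min_z\{h(z)+L\|z-y\|^2\},\qquad U=h-\tilde h .$$
Since $|h(y+v)-h(y)-\langle\nabla h(y),v\rangle|\le L\|v\|^2/2$, we have
$$\frac{\|\nabla h(y)\|^2}{6L}\le U(y)\le\frac{\|\nabla h(y)\|^2}{2L}. \tag{7}$$
In particular, $U\ge0$ and $U(\theta)=0$.

The problem defining $\tilde h$ is strongly convex. By the implicit function theorem, $\tilde h$ is $C^2$ with Hessian $A(I+A/(2L))^{-1}$, where $A$ is the Hessian of $f$ at the minimizing $z$. The $i$-th singular value of this matrix is at most $2s_i$. By Weyl's inequality, the singular values of $\nabla^2U$ with indices $2i-1$ and $2i$ are at most $3s_i$.

Write $D=D_p$ and $b=\epsilon^2/(54L)$. Apply Lemma B.1 to $3DU/b$, with $x=0$, $y=\theta$ and $t=R^2/D$. This gives
$$\mathbb E\,e^{-3DU(\tau Z)/b}\ge e^{-D/2}\prod_{i=1}^p\Big(1+\frac{486\,Ls_iR^2}{\epsilon^2}\Big)^{-1}\ge e^{1-3D/2}.$$
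Because $U\ge0$, it follows that
$$\mathbb P(U(\tau Z)\le b)\ge e^{1-3D/2}-e^{-3D}\ge e^{-3D/2}.$$
By (7), $U\le b$ implies $\|\nabla h\|\le\epsilon/3$, which proves the first claim. The second follows because gradient values more than $2\epsilon/3$ apart give disjoint events. ∎

### B.2 Proof of Theorem 3.4

1) Let $X=e^{3D_p/2}\ge e^{3/2}$. Choose a maximal subset of $\nabla f(B_R)$ whose points are more than $2\epsilon/3$ apart. By Lemma B.2, it has at most $X$ elements.

For each element, the probability that none of the $k\ge X^2$ sampled gradients is within $\epsilon/3$ of it is at most $(1-1/X)^k\le e^{-X}$. So, except with probability $Xe^{-X}<0.1$, every element is within $\epsilon/3$ of a sampled gradient. By maximality, every point of $\nabla f(B_R)$ is then within $\epsilon$ of one.

2) Suppose that the conclusion fails. Then we can greedily choose $\theta_1,\dots,\theta_N\in B_R$ whose gradients are pairwise more than $\epsilon$ apart. Let $E$ be the span of these points and their gradients, so that $\dim E\le2N$. The restriction $f|_E$ has profile $s$, and its gradient at $\theta_i$ is still $\nabla f(\theta_i)$. Lemma B.2, applied in $E$, gives $N\le e^{3D_{2N}/2}$. This is a contradiction. ∎

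### B.3 Proof of Theorem 3.5

Put $\delta=3\epsilon$, $w=37\delta/s_2$ and $\rho=w\sqrt{s_2/s_{n+1}}\ge w$. Let $c_1,\dots,c_N$ be a maximal set of points in the ball of radius $R$ in $\mathbb R^n$ that are more than $2\rho$ apart. Comparing volumes gives
$$N\ge\Big(\frac R{2\rho}\Big)^n=\Big(\frac{R\sqrt{s_2s_{n+1}}}{222\,\epsilon}\Big)^n.$$

The function $b(x)=(1-\|x\|^2)_+^3$ is $C^2$, with $\|\nabla b\|\le6$ and $\sigma_1(\nabla^2b)\le30$. Define
$$f(x,y)=\delta w\sum_{j=1}^Nb\Big(\frac{x-c_j}\rho\Big)\sin\Big(\frac{y_j}w\Big),\qquad(x,y)\in\mathbb R^n\times\mathbb R^N,$$
and let $f$ ignore any further coordinates.

The terms have disjoint supports, so each Hessian has rank at most $n+1$. Its norm is at most
$$\delta w\Big(\frac{30}{\rho^2}+\frac6{\rho w}+\frac1{w^2}\Big)\le\frac{37\delta}w=s_2 .$$
Each Hessian also differs from its $x$-block by a matrix of rank at most two, and that block has norm at most $30\delta w/\rho^2\le s_{n+1}$. Hence $\sigma_i\le s_{n+1}$ for $3\le i\le n+1$, and $f$ has profile $s$.

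Finally, $\nabla f(c_j,0)=(0,\delta e_j)$ for every $j$. If $k\le N/4$, Lemma A.2 would give $\epsilon>\delta/3=\epsilon$. Therefore $k>N/4$. ∎

## C Proof of Theorem 3.6

1) Apply part 1 of Theorem 3.4 with $\epsilon=\zeta/(8R)$. Since $\alpha>1$, the number $k$ of samples can be chosen in terms of $\alpha$ and $LR^2/\zeta$ alone. With probability at least $0.9$, after $p(k+1)$ calls we have a subspace $H$ with $\|\Pi_{H^\perp}\nabla f\|\le\epsilon$ on $B_R$. Integrating along the segment from $\Pi_H\theta$ to $\theta$ gives
$$|f(\theta)-f(\Pi_H\theta)|\le\zeta/8\qquad\text{for all }\theta\in B_R.$$

Next, evaluate $\Pi_H\nabla f$ on a net of $H\cap B_R$ with mesh $\zeta/(8LR)$. This takes at most $(k+1)(1+16LR^2/\zeta)^{k+1}$ calls, a number independent of $p$. It determines $\Pi_H\nabla f$ on $H\cap B_R$ to within $\zeta/(8R)$. Integrating along rays then determines $f-f(0)$ on $H\cap B_R$ to within $\zeta/8$.

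We now know $f-f(0)$ to within $\zeta/4$ on all of $B_R$. Any point of $\Theta$ that minimizes this approximation to within $\zeta/2$ solves the problem.

2) Let $\chi:\mathbb R\to[0,1]$ be a fixed smooth function that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put $\nu=p^{-\alpha}/2$. For a unit vector $h$, define
$$\ell_h(\theta)=\frac{\langle h,\theta\rangle}R-\frac{\nu\|\theta\|^2}{R^2},\qquad f_h=-cLR^2\,\chi(\ell_h).$$
We have $\|\nabla\ell_h\|^2=(1-4\nu\ell_h)/R^2$, which is at most $1/R^2$ wherever $\ell_h\ge0$. Also,
$$\nabla^2f_h=-cLR^2\chi''(\ell_h)\,\nabla\ell_h\nabla\ell_h^\top+2cL\nu\,\chi'(\ell_h)\,I.$$
For a small absolute constant $c$, this matrix has norm at most $L$, and its other singular values are at most $Lp^{-\alpha}$. Thus $f_h$ has the required profile. Its minimum on $B_R$ is $f_h(Rh)=-cLR^2<-\zeta$.

Draw $h$ uniformly from the sphere. By the AM–GM inequality, $\ell_h(\theta)>1/4$ implies $\langle h,\theta\rangle>\sqrt\nu\,\|\theta\|$. For a fixed $\theta$, this has probability at most $e^{-\nu p/2}$, by the standard bound on spherical caps.

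Fix the random seed of an algorithm that makes $N$ calls, and run it with all answers equal to zero. This determines $N$ query points and an output, none of which depends on $h$. With probability at least $1-(N+1)e^{-\nu p/2}$, all of them satisfy $\ell_h\le1/4$. In that case the run on $f_h$ is identical, the output has value $0$, and the algorithm fails. Success with probability $2/3$ therefore requires $N+1\ge\frac23\exp(p^{1-\alpha}/4)$. ∎
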